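# Model-Based Reinforcement Learning at the Price of a Single Value Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-targeted regression was proposed so that a learner would pay only for the part of the dynamics that matters to its task. Known regret bounds do not reflect this. Their leading term contains $\Gamma$, the product of the Eluder dimension and the metric entropy of the whole model family. We show that $\Gamma$ can be replaced by $\Gamma(V^*)$, the same product for the single regression problem whose target is the true optimal value function, although the learner does not know this function. Over $K$ episodes with total reward at most one, our algorithm has regret $\tilde O(\sqrt{\Gamma(V^*)K}+\Gamma)$. More generally, simultaneously for every target $u$, its regret is
$$\tilde O\big(\sqrt{\Gamma(u)K}+\zeta(u)\sqrt{\Gamma K}+\Gamma\big),$$
where $\zeta(u)^2$ is the variance of $V^*$ that $u$ leaves unexplained. The horizon enters only through logarithms. For linear mixtures of $d$ models, the rate $d\sqrt K$ becomes $(\rho+\zeta d)\sqrt K+d^2$, where $\rho$ is the rank of the features that $u$ induces. Lower bounds show that none of the three terms can be dropped and that the first two are sharp for linear mixtures. The algorithm combines value targets with next-state likelihood.

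## 1 Introduction

A model-based reinforcement learning (RL) agent estimates how its environment moves and plans with the estimate. Much of what a rich model describes has little bearing on which actions are good. One would like the cost of learning to depend on the remaining part only.

With this aim, Ayoub et al. (2020) introduced UCRL-VTR, which judges a model by how well it predicts the value of the next state. Their first argument for the method was that it can concentrate on task-relevant dynamics, and their WideTree experiment illustrates the effect. Their regret bound, however, charges for every value function that any model in the family could produce. Later work obtained the optimal dependence on the horizon and adaptivity to variance, but kept this feature (Zhou and Gu, 2022; Huang et al., 2024). For a mixture of $d$ models, the leading term is proportional to $d$ even if the expected optimal value of the next state depends on only one direction of the parameter. Ayoub et al. also suggested that value targets might profitably be combined with next-state prediction, and remarked that their analysis could not display the trade-off.

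This paper addresses the following question.

> *Can a learner that does not know the optimal value function pay only for the dynamics that affect it?*

The difficulty is a circularity. Which dynamics are relevant depends on $V^*$, and $V^*$ depends on the dynamics. Substituting an estimate does not settle the matter, because an arbitrarily accurate estimate of $V^*$ can be sensitive to all $d$ directions.

We show that the answer is yes, up to an additive term that grows only polylogarithmically with the number of episodes. The algorithm has three ingredients.

1. It regresses on the *simplest* target that approximates the optimal value function of some plausible model. Since $V^*$ is always a candidate, the chosen target is at least as simple as $V^*$.
2. It controls what this target misses by next-state likelihood. The resulting error is a product of two small quantities.
3. It plans with an incentive for disagreement between models. This keeps a target chosen now accurate under the policies used later.

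Section 2 states the problem and Section 3 describes the algorithm. Section 4 gives the regret bound, its specialization to linear mixtures, and the lower bounds. Section 5 discusses earlier work, Section 6 works through an example, and Section 7 concludes. The proofs are in the appendices.

## 2 Problem Formulation

We consider an episodic Markov decision process (MDP) $(\mathcal S,\mathcal A,P^*,r,H,s_\circ)$ in which only the transition kernel $P^*$ is unknown. We take $\mathcal S$ and $\mathcal A$ finite to avoid questions of measurability. No bound depends on their sizes.

An episode starts at $s_1=s_\circ$. At stage $h\in[H]$ the agent picks $a_h$, receives $r(x_h)\ge0$, where $x_h=(s_h,a_h)$, and observes $s_{h+1}\sim P^*(\cdot|x_h)$. Policies are deterministic maps from stages and states to actions.

**Assumption 1 (Known model family).** The agent knows a family $\mathcal P$ of probability kernels that contains $P^*$. Under every $P\in\mathcal P$, from every state and for every choice of actions, the reward collected in $H$ steps is at most one.

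If rewards are only known to lie in $[0,1]$, one divides them by $H$ and multiplies our bounds by $H$.

For $v:\mathcal S\to\mathbb R$, let $Pv(x)$ and $\mathrm{Var}_Pv(x)$ be the mean and variance of $v$ under $P(\cdot|x)$. Let $J(P,\pi)$ be the expected return of $\pi$ in model $P$. Let $V^P_h$ be the optimal value function of $P$, with $V^P_{H+1}=0$, and put
$$\mathrm{gap}_P(\pi)=V_1^P(s_\circ)-J(P,\pi).$$
For $P=P^*$ we write $V^*$ and $\mathrm{gap}$. An agent that follows $\pi_k$ in episode $k$ has pseudo-regret $R_K=\sum_{k=1}^K\mathrm{gap}(\pi_k)$.

**Definition 1 (Targets).** A *target* is a sequence $u=(u_2,\dots,u_{H+1})$ of functions from $\mathcal S$ to $[0,1]$. Its *unexplained variance* in model $P$ is
$$\zeta_P(u)^2=\max_\pi\ \mathbb E_{P,\pi}\sum_{h=1}^H\mathrm{Var}_P(V^P_{h+1}-u_{h+1})(x_h).$$
We write $\zeta=\zeta_{P^*}$.

Thus $\zeta(V^*)=0$, and always $\zeta(u)^2\le\sum_h\|V^*_{h+1}-u_{h+1}\|_\infty^2\le H$.

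We compare two function classes:
$$\mathcal F=\{(x,v)\mapsto Pv(x):P\in\mathcal P\},\qquad \mathcal F_u=\{(h,x)\mapsto Pu_{h+1}(x):P\in\mathcal P\}.$$
In $\mathcal F$, the argument $v$ ranges over $[0,1]^{\mathcal S}$, as in Huang et al. (2024). Ayoub et al. let it range over the optimal value functions of all the models. The class $\mathcal F_{V^*}$ is a restriction of either version.

**Definition 2 (Linear mixtures).** The family $\mathcal P$ is a linear mixture with $d$ components if each member is a linear combination of known signed kernels $P^{(1)},\dots,P^{(d)}$. The *rank* $\rho(u)$ of a target is the dimension of the span of the vectors $(P^{(i)}u_{h+1}(x))_{i\le d}$ over all $h$ and $x$.

## 3 Upper Confidence RL with the Simplest Plausible Target

Fix $\delta\in(0,1/10)$ and set
$$\alpha=\frac{\delta}{KH^2},\qquad L=1+\log\frac1\alpha,\qquad \Lambda=\{2^l/K: l=0,1,\dots,\lceil\log_2(KH)\rceil\}.$$
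An $\alpha$-cover of a function class is a subset that approximates every member to within $\alpha$ in supremum norm. Let $\mathcal P_0\subseteq\mathcal P$ index a smallest $\alpha$-cover of $\mathcal F$.

The algorithm ranks targets by $\Gamma(u)$, essentially the Eluder dimension of $\mathcal F_u$ times its metric entropy. The exact definition is (5).

**Algorithm 1.** Set $B_1=\mathcal P_0$. For $k=1,\dots,K$:

1. **Choose targets.** If $k\in\{1,2,4,\dots\}$, start a new epoch. For each $\lambda\in\Lambda$, choose for this epoch a target $u$ that minimizes $\Gamma(u)$ subject to $\zeta_Q(u)^2\le\lambda$ for some $Q\in B_k$.
2. **Plan.** Let $(\pi_k,P_k,P_k')$ attain the maximum in (1).
3. **Act.** Follow $\pi_k$ for one episode.
4. **Update.** Let $B_{k+1}$ consist of the models in $B_k$ that lie in the current likelihood set (3) and pass test (4) for each target of the epoch.

The minimum in Step 1 exists because $u=V^Q$ is feasible and $\Gamma(\cdot)$ takes finitely many values. If $B_k$ is ever empty, the agent acts arbitrarily from then on.

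### 3.1 Model-Based Optimistic Planning

Let $D(p,q)=1-\sum\sqrt{pq}$ be the squared Hellinger distance. Let $D^\pi(P,P')$ be this distance between the laws of $(s_1,\dots,s_{H+1})$ under $\pi$ in the two models. The planning problem is
$$I_k=\max_\pi\ \max_{P,P'\in B_k}\big\{2J(P,\pi)-J(P',\pi)+D^\pi(P,P')\big\}.\tag{1}$$

Taking $P=P'=Q$ shows that $I_k\ge V^Q_1(s_\circ)$ for every $Q\in B_k$, which is ordinary optimism. If $P^*\in B_k$, we may also take $(P,P')=(P^*,Q)$. Adding the two inequalities gives
$$\mathrm{gap}_Q(\pi)+D^\pi(Q,P^*)\le2\big(I_k-J(P^*,\pi)\big)\quad\text{for all }\pi\text{ and all }Q\in B_k.\tag{2}$$
Once $I_k$ is close to the optimal return, every surviving model is therefore accurate under every nearly optimal policy, including policies not yet tried.

### 3.2 Likelihood and Value Targets for Confidence Set Construction

Number the transitions $(x_i,s_i')$ consecutively across episodes, and let $h_i$ be the stage of transition $i$. With $\beta=\log(|\mathcal P_0|/\delta)$, the likelihood set before transition $i$ is
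$$\mathcal L_i=\Big\{P\in\mathcal P_0:\ \prod_{j<i}P(s_j'|x_j)\ge e^{-\beta}\max_{Q\in\mathcal P_0}\prod_{j<i}Q(s_j'|x_j)\Big\}.\tag{3}$$

For a target $u$ of the current epoch, fix a smallest $\alpha$-cover $\mathcal N_u$ of $\mathcal F_u$. Assign to each model $P$ an element $f_P\in\mathcal N_u$ within $\alpha$ of its prediction. The inputs, responses and variance bounds are
$$z_i=(h_i,x_i),\qquad y_i=u_{h_i+1}(s_i'),\qquad w_i=\max_{P\in\mathcal L_i}\mathrm{Var}_Pu_{h_i+1}(x_i).$$

Let $c(t,w)=t/\max\{w,|t|\}$, with $0/0=0$. Model $P$ passes the test if, for every $f\in\mathcal N_u$,
$$\sum_i\Big[c_i\,\big(f_P(z_i)-y_i\big)-\tfrac12w_ic_i^2\Big]\le\beta(u),\qquad c_i=c\big(f_P(z_i)-f(z_i),w_i\big).\tag{4}$$
The sum runs over the transitions seen so far *in the current epoch*. The threshold is $\beta(u)=1+4\log(2M|\mathcal N_u|/\delta)$, where $M=|\Lambda|(1+\lfloor\log_2K\rfloor)$ counts the targets used.

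When $|c_i|<1$ and $w_i>0$, the summand equals $[(f_P(z_i)-y_i)^2-(f(z_i)-y_i)^2]/(2w_i)$. So (4) is a clipped form of variance-weighted value-targeted regression. The target is fixed before the data of its epoch arrive, which is why the threshold involves only the entropy of $\mathcal F_u$.

### 3.3 Implementation

Our result is statistical. Like UCRL-VTR for general families, Algorithm 1 requires global optimistic planning. It also searches over targets. We do not claim that either step can be done efficiently.

## 4 Theoretical Analysis

**Definition 3 (Eluder dimension; Russo and Van Roy, 2014).** A sequence $z_1,\dots,z_n$ is $\epsilon$-independent for a class $\mathcal G$ if for each $i$ there are $f,f'\in\mathcal G$ with
$$\sum_{j<i}(f(z_j)-f'(z_j))^2\le\epsilon^2\quad\text{and}\quad|f(z_i)-f'(z_i)|>\epsilon.$$
The Eluder dimension $\dim_{\mathcal E}(\mathcal G,\alpha)$ is the greatest length of such a sequence over all $\epsilon\ge\alpha$.

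Let $\mathcal N(\mathcal G,\alpha)$ be the size of a smallest $\alpha$-cover. Define
$$\Gamma(u)=\big(1+\dim_{\mathcal E}(\mathcal F_u,\alpha)\big)\big(L+\log\mathcal N(\mathcal F_u,\alpha)\big),\tag{5}$$
and define $\Gamma$ by the same formula with $\mathcal F$ in place of $\mathcal F_u$. Since $\mathcal F_u$ is a restriction of $\mathcal F$, we have $\Gamma(u)\le\Gamma$. Finally, let
$$\sigma_K^2=\sum_{k=1}^K\sum_{h=1}^H\mathrm{Var}_{P^*}V^*_{h+1}(x_h^k),$$
where $x_h^k$ is the pair visited at stage $h$ of episode $k$.

**Theorem 1 (Regret of Algorithm 1).** There is an absolute constant $C$ such that, under Assumption 1, the following holds with probability at least $1-10\delta$. Simultaneously for all targets $u$,
$$R_K\le CL^{3/2}\Big(\sqrt{\Gamma(u)\,\sigma_K^2}+\zeta(u)\sqrt{\Gamma K}\Big)+CL^4\,\Gamma,$$
and $\sigma_K^2\le3K+4L$. In particular, $R_K=\tilde O\big(\sqrt{\Gamma(V^*)K}+\Gamma\big)$.

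The algorithm is not told $u$, $\zeta(u)$ or $\Gamma(V^*)$. Nor must $V^*$ be exactly simple. Approximating it by $u$ produces no term linear in $K$, and the rate $\sqrt{\Gamma(u)K}$ holds whenever $\zeta(u)\le\sqrt{\Gamma(u)/\Gamma}$.

**Corollary 2 (Linear mixtures).** If $\mathcal P$ is a linear mixture with $d$ components, then with probability at least $1-10\delta$,
$$R_K=\tilde O\Big(\inf_u\big\{1+\rho(u)+\zeta(u)\,d\big\}\sqrt K+d^2\Big).$$
Here $\tilde O$ hides logarithmic factors in $d$, $H$, $K$ and $1/\delta$.

**Theorem 3 (Regret lower bounds).** Let $n\ge1$.

(i) For $\gamma\in(0,1]$ and $K\ge n^2$, there is a linear mixture with $n+1$ components and $H=2$ in which $\zeta_P(0)\le\gamma/2$ for every model $P$, and every algorithm has expected regret at least $\gamma n\sqrt K/16$ on some model.

(ii) There is a family of $2^n$ models with $H=n+2$ such that $\dim_{\mathcal E}(\mathcal F,\alpha)\le2^n+n$ and $\dim_{\mathcal E}(\mathcal F_{V^P},\alpha)\le n+1$ for every model $P$, yet every algorithm has expected regret at least $\frac12\min\{K,2^{n-1}\}$ on some model.

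To interpret (i), fix $2\le\rho\le d$ and $0<\zeta\le1/2$. Consider the instances with at most $d$ components in which some target has rank at most $\rho$ and unexplained variance at most $\zeta^2$. Apply (i) once with $(n,\gamma,u)=(\rho-1,1,V^*)$ and once with $(n,\gamma,u)=(d-1,2\zeta,0)$. Together with Corollary 2, this shows that for $K\ge d^4$ the minimax regret over these instances is
$$\tilde\Theta\big((\rho+\zeta d)\sqrt K\big).$$

In (ii), take $K=2^{n-1}$ and $\delta$ of order $1/K$. Then $\Gamma(V^*)=O(n^2)$ and $\Gamma=O(n2^n)$, while the regret is at least $2^{n-2}$. Hence the additive term in Theorem 1 cannot be replaced by $\Gamma^{1-\epsilon}$, or by any polynomial in $\Gamma(V^*)$ and $H$. Discovering which dynamics are relevant has a real cost.

## 5 Related Work

For linear mixtures, Zhou, Gu and Szepesvári (2021) introduced variance-weighted value-targeted regression and obtained minimax rates. In our normalization, Zhou and Gu (2022) proved regret $\tilde O(d\sqrt K+d^2)$ and a lower bound $\Omega(d\sqrt K)$. Corollary 2 has the same additive term, and its leading term ranges from $\sqrt K$ to $d\sqrt K$ according to the task. The recent minimax analysis of posterior sampling by Goo and Hong (2026) also depends on the full dimension.

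The closest results for general families are those of Huang et al. (2024) and Wang et al. (2024). The first uses weighted value targets and a generalized Eluder dimension. The second uses optimistic maximum likelihood and an Eluder dimension of Hellinger distances. Both bounds have the form $\sqrt{\text{complexity}\times\text{variance}}+\text{complexity}$, with the complexity of the whole family in both places. Theorem 1 gives a bound of this form if we take $u=V^*$ and weaken $\Gamma(V^*)$ to $\Gamma$. Unlike ours, the algorithm of Huang et al. is efficient given a regression oracle and allows varying initial states. Unifying frameworks such as that of Chen et al. (2022) also measure the whole hypothesis class. We know of no earlier bound for general families whose leading term involves only $\mathcal F_{V^*}$.

Fitting models to values was studied by Farahmand et al. (2017) and Grimm et al. (2020). Arumugam and Van Roy (2022) prove Bayesian regret bounds for learning a lossy value-equivalent model, where the distortion contributes a term linear in $K$. Efroni et al. (2022) remove irrelevant state variables under a specific factorization. Other forms of instance dependence include logarithmic regret rates (Wagenmaker and Foster, 2023) and localization of the Eluder dimension (Bakhtiari et al., 2026).

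Our proof borrows several ideas. Splitting a value function into a reference and a small remainder is familiar from tabular RL (Azar et al., 2017; Zhang et al., 2020). Lemma 6 uses a stopped version of the control variate of Jiang and Li (2016), and its product-form error is in the spirit of van der Laan and Rubin (2006). Likelihood confidence sets are standard (Liu et al., 2023), and Wang et al. (2024) use Hellinger distances to obtain variance-dependent errors. Lemma 5 is a truncated variant of Hellinger subadditivity (Foster et al., 2021). Lemma 9 adapts the counting argument of Russo and Van Roy (2014). The quantization step in Lemma 10 follows Bhatt et al. (2021) and Pensia et al. (2024).

## 6 An Example

The following variant of WideTree has a branch whose relevance is itself unknown. Let $H=3$. From $s_\circ$, action $a$ leads to a state $g$ with probability $\langle\theta,\phi(a)\rangle\le1/2$ and to a state $g'$ with probability $\langle\theta',\phi'(a)\rangle\le1/2$. Here $\theta\in\mathbb R^p$ and $\theta'\in\mathbb R^q$, with $q\gg p$. State $g$ leads surely to the only rewarding state, which pays one. State $g'$ does so with an unknown probability $\gamma\in[0,1]$. All remaining transitions go to an absorbing state.

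This is a linear mixture with $p+q+2$ components. When $g$ is reached with constant probability, the variance per episode is constant. The earlier bounds are then no better than order $q\sqrt K$, even if $\gamma=0$. On the other hand, a learner that ignores $\theta'$ risks regret of order $\gamma K$.

Take $u_2$ to be the indicator of $g$, and let $u_h=V_h^*$ for $h=3,4$. Then $\rho(u)\le p+2$ and $\zeta(u)\le\gamma/2$. Corollary 2 gives
$$R_K=\tilde O\big((p+\gamma q)\sqrt K+q^2\big).$$
In the leading term, the second branch is charged in proportion to its effect on the value.

## 7 Conclusions

We have shown that the leading term of the regret in model-based RL is controlled by one regression problem, that of predicting the true optimal value function or a simple approximation to it. Value targets handle this problem, and next-state likelihood handles the remainder.

The result uses a fixed initial state and requires the whole kernel to belong to the family. Relaxing these conditions and finding an efficient implementation are open problems. For linear mixtures, the best additive term is known only to lie between $d$ and $d^2$, up to logarithmic factors.

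## Appendix A: Proof of Theorem 1

Throughout, $C$ is an absolute constant that may change from line to line. We write $[t]_1=\min\{1,t\}$ and $D_x(P)=D(P(\cdot|x),P^*(\cdot|x))$. In Sections A.1 and A.2 a policy $\pi$ is fixed, and $\mathbb E$ and $\mathbb P$ refer to one episode of $\pi$ under $P^*$.

### A.1 Preliminaries

Let $p,q$ be distributions, so that $\sum(\sqrt p-\sqrt q)^2=2D(p,q)$. The identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ and Cauchy–Schwarz give
$$|\mathbb E_pZ-\mathbb E_qZ|\le\sqrt{8D(p,q)\,\mathbb E_qZ^2}+2\|Z\|_\infty D(p,q).\tag{6}$$
The inequality $p\le2q+2(\sqrt p-\sqrt q)^2$ gives, for $Z\ge0$,
$$\mathbb E_pZ\le2\,\mathbb E_qZ+4\|Z\|_\infty D(p,q).\tag{7}$$
Applying (7) to $(v-\mathbb E_qv)^2$ gives, for $\|v\|_\infty\le1$,
$$\mathrm{Var}_pv\le2\,\mathrm{Var}_qv+16D(p,q).\tag{8}$$

**Lemma 4.** For $P\in\mathcal P$, the sum $S^P=\sum_h\mathrm{Var}_PV^P_{h+1}(x_h)$ satisfies $\mathbb E_{P,\pi}\exp(S^P/4)\le2$.

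*Proof.* Write $V=V^P$ and $Z_h=\mathrm{Var}_PV_{h+1}(x_h)$. Let $\mathbb E_h$ denote expectation in model $P$ given $x_1,\dots,x_h$. Since $V_{H+1}=0$ and $0\le PV_{j+1}(x_j)\le V_j(s_j)\le1$,
$$\mathbb E_h\sum_{j\ge h}Z_j\le\mathbb E_h\sum_{j\ge h}\big[V_j(s_j)^2-(PV_{j+1}(x_j))^2\big]\le2\,\mathbb E_h\sum_{j\ge h}\big[V_j(s_j)-PV_{j+1}(x_j)\big]=2V_h(s_h)\le2.$$
Also $(S^P)^m\le m!\sum_{h_1\le\dots\le h_m}Z_{h_1}\cdots Z_{h_m}$. Summing out the indices from last to first gives $\mathbb E_{P,\pi}(S^P)^m\le m!\,2^m$. Now sum the exponential series. ∎

**Lemma 5.** For $P\in\mathcal P$, let $A=\sum_hD_{x_h}(P)$. Then
$$\tfrac1{10}\,\mathbb E[A]_1\le D^\pi(P,P^*)\le12\,\mathbb E[A]_1.$$

*Proof.* Put $d_h=D_{x_h}(P)$, $D=D^\pi(P,P^*)$ and
$$Y_h=\prod_{j\le h}\sqrt{P(s_{j+1}|x_j)/P^*(s_{j+1}|x_j)},\qquad Y_0=1.$$
Use the filtration in which $s_1,\dots,s_{h+1}$, and hence $d_{h+1}$, are known at time $h$. The conditional mean of $Y_h$ is $(1-d_h)Y_{h-1}$, the process $Y_h^2$ is a supermartingale, and $D=1-\mathbb EY_H$. So every stopping time $T\le H$ satisfies
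$$1-\mathbb EY_T=\mathbb E\sum_{h\le T}Y_{h-1}d_h\le D,\qquad \mathbb E(1-Y_T)^2\le2(1-\mathbb EY_T).$$

For the first inequality, let $T$ be the first $h$ with $Y_h<1/2$, or $H$ if there is none. Then $\mathbb E\sum_{h\le T}d_h\le2D$ and $\mathbb P(T<H)\le4\,\mathbb E(1-Y_T)^2\le8D$. Hence $\mathbb E[A]_1\le10D$.

For the second, let $T$ be the first $h<H$ with $Y_h>2$ or $d_1+\dots+d_{h+1}>1$, or $H$ if there is none. Then $1-\mathbb EY_T\le2\,\mathbb E[A]_1$. Since $y\le2(y-1)^2$ for $y\ge2$,
$$D\le1-\mathbb EY_T+\mathbb E[Y_T;\,T<H]\le2\,\mathbb E[A]_1+2\,\mathbb E(1-Y_T)^2+2\,\mathbb P(A>1)\le12\,\mathbb E[A]_1.\qquad∎$$

### A.2 Planning error in terms of a single target

Fix a target $u$ and put
$$\omega_h=\mathrm{Var}_{P^*}(V^*_{h+1}-u_{h+1})(x_h),\qquad W(\pi,u)=\mathbb E\Big[\sum_h\omega_h\Big]_1.$$
Call stage $h$ *regular* if $\omega_1+\dots+\omega_h\le1$. Define
$$b(P,\pi,u)=\mathbb E\Big[\sum_{h\text{ regular}}|(P-P^*)u_{h+1}(x_h)|\Big]_1.$$

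For a sequence of functions $v$, write $\xi_h(v)=v_{h+1}(s_{h+1})-P^*v_{h+1}(x_h)$. For a model $Q$, write
$$\ell_h^Q=V_h^Q(s_h)-r(x_h)-QV^Q_{h+1}(x_h)\ge0.$$
By telescoping, $\mathbb E_{Q,\pi}\sum_h\ell^Q_h=\mathrm{gap}_Q(\pi)$. We omit the superscript when $Q=P^*$.

The next lemma splits the error of a model into its error in predicting $u$ and a second-order remainder.

**Lemma 6.** For $P\in\mathcal P$, with $D=D^\pi(P,P^*)$,
$$|J(P,\pi)-J(P^*,\pi)|\le C\Big(b(P,\pi,u)+D+\sqrt{D\,\big(\mathrm{gap}(\pi)+W(\pi,u)\big)}\Big).$$

*Proof.* Drop the arguments of $b$, $W$ and $\mathrm{gap}$. Let $g_h=|(P-P^*)u_{h+1}(x_h)|$ and $N_t=\sum_{j\le t}\xi_j(V^*-u)$. Let $\chi_h$ be the indicator of the event
$$\sum_{j\le h}\ell_j\le1,\qquad\sum_{j\le h}\omega_j\le1,\qquad\sum_{j\le h}g_j\le1,\qquad |N_t|\le1\text{ for all }t<h.$$
It is nonincreasing in $h$ and determined by $x_1,\dots,x_h$. Define
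$$N=\sum_h\chi_h\xi_h(V^*-u),\qquad\Psi=\sum_hr(x_h)-V_1^*(s_\circ)-\sum_h\chi_h\xi_h(u).$$
Then $|N|\le3$ and $\mathbb EN^2=\mathbb E\sum_h\chi_h\omega_h\le W$.

Along every trajectory,
$$\sum_{h\le t}\xi_h(V^*)=V^*_{t+1}(s_{t+1})-V_1^*(s_\circ)+\sum_{h\le t}\big(r(x_h)+\ell_h\big).$$
So $|\sum_h\chi_h\xi_h(V^*)|\le3$ and $|\Psi|\le7$ on all trajectories possible under $P$ or $P^*$. The same identity shows that $\Psi=N-\sum_h\ell_h$ when $\chi_H=1$.

If $\chi_H=0$, one of four events occurs: $\sum\ell_h>1$; $\sum\omega_h>1$; all stages are regular and $\sum g_h>1$; or $|N|>1$. Hence $\mathbb P(\chi_H=0)\le\mathrm{gap}+2W+b$, and
$$\mathbb E\Psi^2\le2W+2\,\mathrm{gap}+49\,\mathbb P(\chi_H=0)\le C(\mathrm{gap}+W+b).$$

Taking expectations of $\Psi$ in the two models gives
$$J(P,\pi)-J(P^*,\pi)=\big(\mathbb E_{P,\pi}\Psi-\mathbb E\Psi\big)+\mathbb E_{P,\pi}\sum_h\chi_h(P-P^*)u_{h+1}(x_h).$$
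By (6), the first term has absolute value at most $C\sqrt{D(\mathrm{gap}+W+b)}+14D$. For the second, note that $\sum_h\chi_hg_h\le[\sum_{h\text{ regular}}g_h]_1$, so (7) bounds its absolute value by $2b+4D$. Finally, $\sqrt{Db}\le D+b$. ∎

A target that is good for one model remains good for the true model, under policies that are nearly optimal in both and cannot tell them apart.

**Lemma 7.** For $Q\in\mathcal P$, with $D=D^\pi(Q,P^*)$,
$$W(\pi,u)\le C\big(\zeta_Q(u)^2+\mathrm{gap}(\pi)+\mathrm{gap}_Q(\pi)+LD+1/K\big).$$

*Proof.* Let $U=V^Q-V^*$ and $A=\sum_hD_{x_h}(Q)$. We have
$$\omega_h\le2\,\mathrm{Var}_{P^*}(V^Q_{h+1}-u_{h+1})(x_h)+2\,\mathrm{Var}_{P^*}U_{h+1}(x_h).$$
For the first part, (8), then (7) and Lemma 5, give
$$\mathbb E\Big[\sum_h\mathrm{Var}_{P^*}(V^Q_{h+1}-u_{h+1})(x_h)\Big]_1\le2\,\mathbb E\Big[\sum_h\mathrm{Var}_Q(V^Q_{h+1}-u_{h+1})(x_h)\Big]_1+16\,\mathbb E[A]_1\le4\zeta_Q(u)^2+CD.$$

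For the second part, let $\eta_h=(Q-P^*)V^Q_{h+1}(x_h)$. The definitions of $\ell_h$ and $\ell_h^Q$ give
$$\xi_h(U)=U_{h+1}(s_{h+1})-U_h(s_h)+\ell_h^Q-\ell_h+\eta_h.$$
Let $\Theta_h=\sum_{j\le h}(\ell_j^Q+\ell_j+|\eta_j|)$, $\Theta=\Theta_H$ and $\chi_h=\mathbf 1\{\Theta_h\le1\}$. Since $|U|\le1$ and $U_{H+1}=0$, telescoping gives
$$\Big|\sum_h\chi_h\xi_h(U)\Big|\le|U_1(s_\circ)|+2[\Theta]_1.$$
The sum on the left has second moment $\mathbb E\sum_h\chi_h\mathrm{Var}_{P^*}U_{h+1}(x_h)$. Adding $\mathbb P(\Theta>1)$ to account for stopping, we get
$$\mathbb E\Big[\sum_h\mathrm{Var}_{P^*}U_{h+1}(x_h)\Big]_1\le2U_1(s_\circ)^2+9\,\mathbb E[\Theta^2]_1.$$

By (6), $|J(Q,\pi)-J(P^*,\pi)|\le C\sqrt D$. Therefore $U_1(s_\circ)^2\le C(\mathrm{gap}(\pi)+\mathrm{gap}_Q(\pi)+D)$. Moreover,
$$[\Theta^2]_1\le3\Big[\sum_h\ell_h\Big]_1+3\Big[\sum_h\ell_h^Q\Big]_1+3\Big[\Big(\sum_h|\eta_h|\Big)^2\Big]_1.$$
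The first bracket has mean at most $\mathrm{gap}(\pi)$. By (7), the second has mean at most $2\,\mathrm{gap}_Q(\pi)+4D$.

For the third, apply (6) with $q=Q(\cdot|x_h)$ to the centered function $V^Q_{h+1}-QV^Q_{h+1}(x_h)$. With Cauchy–Schwarz this gives $\sum_h|\eta_h|\le\sqrt{8AS^Q}+2A$. The third bracket is thus at most
$$CL[A]_1+\mathbf 1\{S^Q>4\log(2K)\}.$$
By Lemma 4, the last event has probability at most $1/K$ under $Q$. By (7), it has probability at most $2/K+4D$ under $P^*$. Lemma 5 completes the proof. ∎

### A.3 The confidence sets of Algorithm 1

Define $\psi(t,w)=t\,c(t,w)=t^2/\max\{w,|t|\}$. Then
$$w\,c(t,w)^2\le\psi(t,w)\le|t|\le\sqrt{w\,\psi(t,w)}+\psi(t,w).\tag{9}$$

**Lemma 8.** Suppose $P^*\in\mathcal P_0$. With probability at least $1-3\delta$, the following hold for all $i$ and $k$.

(a) $P^*\in\mathcal L_i$ and $P^*\in B_k$.

(b) Every $P\in\mathcal L_i$ satisfies $\sum_{j<i}D_{x_j}(P)\le2\beta$.

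(c) If $P\in B_k$ and $u$ is a target of the epoch containing $k$, then $\sum_j\psi(f_P(z_j)-f_{P^*}(z_j),w_j)\le8\beta(u)$. The sum is over the transitions of that epoch before episode $k$.

*Proof.* For each $P\in\mathcal P_0$, the processes
$$\prod_{j<i}\frac{P(s_j'|x_j)}{P^*(s_j'|x_j)}\qquad\text{and}\qquad\prod_{j<i}e^{D_{x_j}(P)}\sqrt{\frac{P(s_j'|x_j)}{P^*(s_j'|x_j)}}$$
are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-2\delta$ none of them ever exceeds $e^\beta$. The first family gives $P^*\in\mathcal L_i$. For $P\in\mathcal L_i$ the likelihood ratio is at least $e^{-\beta}$, so the second family gives (b).

Now condition on the history at the start of an epoch, and fix one of its targets $u$. Let $\xi_j=y_j-P^*u_{h_j+1}(x_j)$, with conditional variance $v_j$. For $f\in\mathcal N_u$, let $g=f-f_{P^*}$ and $c_j=c(g(z_j),w_j)$. The coefficient $c_j$ lies in $[-1,1]$ and is determined before $s_j'$ is drawn.

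Since $e^t\le1+t+t^2$ for $|t|\le1$, both processes $\exp(\pm\frac14\sum c_j\xi_j-\frac1{16}\sum c_j^2v_j)$ are supermartingales. A union bound over signs, $\mathcal N_u$ and the $M$ targets shows that, with probability at least $1-\delta$, at all times
$$\Big|\sum c_j\xi_j\Big|\le\tfrac14\sum v_jc_j^2+\beta(u)-1.$$
We have $v_j\le w_j$ because $P^*\in\mathcal L_j$. Also, $y_j-f_{P^*}(z_j)$ is within $\alpha$ of $\xi_j$, and $KH\alpha\le1$. Hence
$$\Big|\sum c_j\big(y_j-f_{P^*}(z_j)\big)\Big|\le\tfrac14\sum w_jc_j^2+\beta(u).\tag{10}$$

The test of $P^*$ against $f$ uses the coefficients $-c_j$, so (10) shows that $P^*$ passes it. This proves (a).

If $P$ passes its test against $f_{P^*}$, apply (10) with $f=f_P$ to get
$$\beta(u)\ge\sum c_jg(z_j)-\tfrac34\sum w_jc_j^2-\beta(u)\ge\tfrac14\sum\psi(g(z_j),w_j)-\beta(u).$$
This is (c). ∎

### A.4 Two consequences of bounded Eluder dimension

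**Lemma 9.** Let $\mathcal G$ be a class of $[0,1]$-valued functions, $n\le KH$ and $\tau\ge1$. For $i\le n$, let $g_i$ be a difference of two members of $\mathcal G$, let $z_i$ be a point of the domain, and let $w_i\in[0,1]$. If $\sum_{j<i}\psi(g_i(z_j),w_j)\le\tau$ for every $i$, then
$$\sum_i\psi(g_i(z_i),w_i)\le CL^2\tau\,\big(1+\dim_{\mathcal E}(\mathcal G,\alpha)\big).$$

*Proof.* Indices with $|g_i(z_i)|\le\alpha$ contribute at most one in total. Give each other index a label $(a,w)$ with $a,w\in\{\alpha,2\alpha,4\alpha,\dots\}$, where $a<|g_i(z_i)|\le2a$ and $w$ is the least such number with $w\ge w_i$. There are at most $CL^2$ labels.

Fix a label and put $\theta=\psi(a,w)\le1$. Each index with this label contributes at most $8\theta$. Indeed, if $w>\alpha$ then $w_i>w/2$, and if $w=\alpha$ then $\theta=a$. For each such index $j$ and every real $t$,
$$\psi(t,w_j)\ge\psi(t,w)\ge\theta\,[t^2/a^2]_1.$$

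Go through these indices in order. Place $i$ in the first of a list of initially empty buckets whose current members $j$ satisfy $\sum_jg_i(z_j)^2\le a^2$. Each bucket is an $a$-independent sequence, so it has at most $\dim_{\mathcal E}(\mathcal G,\alpha)$ members. Each bucket that $i$ skips contributes at least $\theta$ to $\sum_{j<i}\psi(g_i(z_j),w_j)$. So at most $1+\tau/\theta$ buckets are used, and the label contributes at most $8(\theta+\tau)\dim_{\mathcal E}(\mathcal G,\alpha)$. ∎

**Lemma 10.** Let $n\le KH$, $\tau\ge1$ and $Q_1,\dots,Q_n\in\mathcal P$. If $\sum_{j<i}D_{x_j}(Q_i)\le\tau$ for every $i$, then
$$\sum_iD_{x_i}(Q_i)\le CL^3\tau\,\big(1+\dim_{\mathcal E}(\mathcal F,\alpha)\big).$$

*Proof.* For distributions $p,q$ and a set $E$, define
$$\Delta=\sum\frac{(p-q)^2}{p+q},\qquad t(E)=\frac{(p(E)-q(E))^2}{p(E)+q(E)},\qquad\psi_E=\psi\big(p(E)-q(E),q(E)\big).$$
We have $2D(p,q)\le\Delta\le4D(p,q)$, and $t(E)\le\Delta$ by Cauchy–Schwarz. The sum $p(E)+q(E)$ lies between $\max\{q(E),|p(E)-q(E)|\}$ and three times this maximum. Hence
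$$t(E)\le\psi_E\le3t(E)\le12D(p,q).\tag{11}$$

Let $\varphi=(p-q)/(p+q)$, so that $\Delta=\sum\varphi^2(p+q)$. Points with $|\varphi|\le\alpha$ contribute at most $2\alpha$. Divide the others into at most $CL$ sets, on each of which $\varphi$ has constant sign and varies by at most a factor of two. Each such set $E$ contributes at most $4t(E)$. Therefore some set $E$ satisfies
$$D(p,q)\le\alpha+CL\,\psi_E.\tag{12}$$

Choose such a set $E_i$ for $p=Q_i(\cdot|x_i)$ and $q=P^*(\cdot|x_i)$. Apply Lemma 9 to $\mathcal F$ with
$$g_i(x,v)=(Q_i-P^*)v(x),\qquad z_i=(x_i,\mathbf 1_{E_i}),\qquad w_i=P^*(E_i|x_i).$$
By (11), its hypothesis holds with $12\tau$. Summing (12) finishes the proof. ∎

**Episodic form.** Suppose that in Lemma 9 or 10 one function or model is used throughout each episode, and that the hypothesis is known only for sums over earlier episodes. Then the conclusion still holds, with a larger $C$, after each episode's contribution is truncated at one.

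To see this, keep from each episode the shortest initial segment whose contribution reaches one, or the whole episode if there is none. The retained sequence satisfies the original hypothesis with $\tau+1$.

### A.5 Regret of Algorithm 1

We first assume $P^*\in\mathcal P_0$ and remove this assumption in Step 6. Put $\Gamma'=L^3\Gamma$.

**Step 1: the good event.** For an adapted sequence $Z_k\in[0,1]$ with conditional means $\bar Z_k$, each of the inequalities
$$\sum_k\bar Z_k\le2\sum_kZ_k+CL,\qquad\sum_kZ_k\le2\sum_k\bar Z_k+CL\tag{13}$$
holds with probability at least $1-\delta/|\Lambda|$. This follows from the supermartingales $\exp\sum(\bar Z_k/2-Z_k)$ and $\exp\sum(Z_k-2\bar Z_k)$.

For $\lambda\in\Lambda$, let $u^k$ be the target with tolerance $\lambda$ in force during episode $k$. Apply the first inequality to $[\sum_hD_{x_h^k}(P_k)]_1$, to the truncated sum whose mean is $b(P_k,\pi_k,u^k)$, and to the same two variables for $P_k'$. Apply the second to $[\sum_h\omega_h]_1$, whose mean is $W_k:=W(\pi_k,u^k)$. With probability at least $1-8\delta$, these five inequalities hold for every $\lambda$, and so do the conclusions of Lemma 8. We work on this event.

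Fix any target $u$, and let $\lambda$ be the least element of $\Lambda$ with $\lambda\ge\zeta(u)^2$. Then $\lambda\le2\zeta(u)^2+1/K$. Since $P^*$ is never removed, $u$ is feasible in Step 1 of the algorithm in every epoch. Thus
$$\Gamma(u^k)\le\Gamma(u)\quad\text{for all }k.\tag{14}$$

Let $e_k=I_k-J(P^*,\pi_k)$ and $R^+=\sum_ke_k$. By optimism, $e_k\ge\mathrm{gap}(\pi_k)$, so it suffices to bound $R^+$.

**Step 2: the chosen targets are accurate.** Let episode $k$ lie in the epoch that starts at $k_0$. Some $Q\in B_{k_0}$ has $\zeta_Q(u^k)^2\le\lambda$. Lemma 7, inequality (2) at time $k_0$, and $\lambda\ge1/K$ give
$$W_k\le C\lambda+CL\big(I_{k_0}-V_1^*(s_\circ)+\mathrm{gap}(\pi_k)\big).$$
The sets $B_k$ are nested, so $I_k$ is nonincreasing. Hence $I_{k_0}-V^*_1(s_\circ)\le e_{k'}$ for every $k'<k_0$. Each epoch is at most twice as long as the previous one, and $I_1\le3$. Therefore
$$\sum_kW_k\le C\big(K\zeta(u)^2+LR^++L\big).\tag{15}$$

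**Step 3: likelihood errors.** Let $D_k=D^{\pi_k}(P_k,P^*)+D^{\pi_k}(P_k',P^*)$. Lemma 8(b), the episodic form of Lemma 10, inequality (13) and Lemma 5 give the first bound below. The second follows from Lemma 8(b) and Lemma 10, with $Q_i$ chosen as the maximizer.
$$\sum_kD_k\le C\Gamma',\qquad\sum_i\max_{P\in\mathcal L_i}D_{x_i}(P)\le C\Gamma'.\tag{16}$$

**Step 4: errors on the targets.** Using the regression for $u^k$, define
$$\psi_k=\Big[\sum_i\psi\big(f_{P_k}(z_i)-f_{P^*}(z_i),w_i\big)\Big]_1,$$
where the sum is over episode $k$. Let $\bar w_k$ be the sum of $w_i$ over the regular stages of that episode.

Apply Lemma 8(c) and the episodic form of Lemma 9 within each of the at most $CL$ epochs. With (14), this gives
$$\sum_k\psi_k\le CL^3\Gamma(u).$$

By (8), a transition $i$ at stage $h$ satisfies
$$w_i\le4\,\mathrm{Var}_{P^*}V^*_{h+1}(x_i)+4\omega_h+16\max_{P\in\mathcal L_i}D_{x_i}(P).$$
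The sum of $\omega_h$ over the regular stages of an episode is at most $[\sum_h\omega_h]_1$. So (13) and (16) give
$$\sum_k\bar w_k\le C\Big(\sigma_K^2+\sum_kW_k+\Gamma'\Big).$$

In episode $k$,
$$\Big[\sum_{h\text{ regular}}|(P_k-P^*)u^k_{h+1}(x_h^k)|\Big]_1\le\sqrt{\bar w_k\psi_k}+\psi_k+2H\alpha.$$
This is trivial if $\psi_k=1$. Otherwise it follows from (9), Cauchy–Schwarz and the accuracy of the cover.

The same reasoning applies to $P_k'$. Let $b_k=b(P_k,\pi_k,u^k)+b(P_k',\pi_k,u^k)$. Summing over $k$ and using (13), Cauchy–Schwarz and $L^3\Gamma(u)\le\Gamma'$, we obtain
$$\sum_kb_k\le C\bigg(\sqrt{L^3\Gamma(u)\sigma_K^2}+\sqrt{\Gamma'\sum\nolimits_kW_k}+\Gamma'\bigg).\tag{17}$$

**Step 5: combining the bounds.** Since $\sqrt D$ is a metric, (1) gives
$$e_k\le2|J(P_k,\pi_k)-J(P^*,\pi_k)|+|J(P_k',\pi_k)-J(P^*,\pi_k)|+2D_k.$$
Lemma 6 then gives $e_k\le C\big(b_k+D_k+\sqrt{D_k(e_k+W_k)}\big)$. Sum over $k$, apply Cauchy–Schwarz and insert (15)–(17):
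$$R^+\le C\Big(\sqrt{L^3\Gamma(u)\sigma_K^2}+\zeta(u)\sqrt{\Gamma'K}+\Gamma'+\sqrt{L\Gamma'R^+}\Big).$$
The last term is absorbed using $C\sqrt{L\Gamma'R^+}\le R^+/2+C^2L\Gamma'/2$. This proves the regret bound when $P^*\in\mathcal P_0$.

**Step 6: a general $P^*$.** The supremum distance on $\mathcal F$ is the largest total variation distance between corresponding rows of the kernels. So some $P^\circ\in\mathcal P_0$ is within $\alpha$ of $P^*$ in every row. The runs of the algorithm under $P^*$ and $P^\circ$ can be coupled to coincide with probability at least $1-KH\alpha\ge1-\delta$.

Passing from $P^\circ$ to $P^*$ changes every value by at most $H\alpha$. It changes the law of an episode by at most $H\alpha$ in total variation, and each variance in the definitions of $\sigma_K^2$ and $\zeta(u)^2$ by at most $CH\alpha$. When the runs coincide, each of $R_K$, $\sigma_K^2$ and $K\zeta(u)^2$ therefore changes by at most $CKH^2\alpha\le C$. These changes are absorbed by $CL^4\Gamma$.

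Finally, Lemma 4, applied episode by episode, gives $\mathbb E\exp(\sigma_K^2/4)\le2^K$. So $\sigma_K^2\le3K+4L$ with probability at least $1-\delta$. The total failure probability is at most $10\delta$. ∎

### A.6 Proof of Corollary 2

Let $\mathcal G$ be a class of functions bounded by one that lies in a linear space of bounded functions of dimension $m\ge1$. A volume argument in the supremum norm gives $\mathcal N(\mathcal G,\alpha)\le(3/\alpha)^m$.

In an Auerbach basis of this space, every member of $\mathcal G$ has the form $\langle\theta,\phi(\cdot)\rangle$ with $\|\theta\|_2\le\sqrt m$ and $\|\phi(\cdot)\|_2\le\sqrt m$. Russo and Van Roy (2014, Proposition 11) show that a linear class in $\mathbb R^m$ with parameter norms at most $S_1$ and feature norms at most $S_2$ has Eluder dimension $O(m\log(2+S_1S_2/\alpha))$. So $\dim_{\mathcal E}(\mathcal G,\alpha)=O(m\log(2m/\alpha))$.

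The class $\mathcal F$ lies in such a space of dimension at most $d$, and $\mathcal F_u$ lies in one of dimension $\rho(u)$. Thus $\Gamma=\tilde O(d^2)$ and $\Gamma(u)=\tilde O(1+\rho(u)^2)$. Substitute these into Theorem 1. ∎

## Appendix B: Proof of Theorem 3

**Part (i).** We use the standard hypercube construction for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24).

Let $\mathcal A=\{-1,1\}^n$, $\epsilon=1/(8\sqrt K)$ and $\theta\in\{-\epsilon,\epsilon\}^n$. From $s_\circ$, action $a$ leads to a winning state with probability $\frac12+\langle\theta,a\rangle\in[\frac14,\frac34]$, and otherwise to an absorbing state. The winning state pays $\gamma$ and then moves to the absorbing state. All other rewards are zero. This is a linear mixture with $n+1$ components, and $\zeta_P(0)^2\le\gamma^2/4$.

Suppose $\theta$ and $\theta'$ differ only in coordinate $j$. The relative entropy between the corresponding laws of the interaction is at most $K\cdot\frac{16}3(2\epsilon)^2=\frac13$. By Pinsker's inequality, their total variation distance is below $1/2$. So for uniformly random $\theta$, in every episode, coordinate $j$ of the first action has the wrong sign with probability at least $1/4$. Each wrong sign costs $2\epsilon\gamma$. The average regret is at least $Kn\epsilon\gamma/2=\gamma n\sqrt K/16$.

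**Part (ii).** The actions are the strings $y\in\{0,1\}^n$. The states are $s_\circ$, an absorbing state $\bot$, and the pairs $(j,y)$ with $j\in[n+1]$. The reward is one at the states $(n+1,y)$ and zero elsewhere. For $\theta\in\{0,1\}^n$, the model $P^\theta$ moves deterministically as follows.

- At $s_\circ$, action $y$ leads to $(1,y)$ if $y=\theta$.
- At $(j,y)$ with $j\le n$, every action leads to $(j+1,y)$ if $y_j=\theta_j$.
- All other transitions lead to $\bot$.

Fix $\theta$ and let $V=V^{P^\theta}$. For all $h$, we have $V_h(1,y)=0$ unless $y=\theta$. So at $s_\circ$, the prediction $P^{\theta'}V_{h+1}$ depends on $\theta'$ only through whether $\theta'=\theta$. At the states $(j,\cdot)$ with $j\le n$, it depends only on $\theta_j'$. Elsewhere it does not depend on $\theta'$.

Thus the points at which members of $\mathcal F_V$ can differ fall into $n+1$ parts, and the class has at most two restrictions to each part. An independent sequence contains at most one point from each part, since that point already separates the two restrictions. Hence $\dim_{\mathcal E}(\mathcal F_V,\alpha)\le n+1$.

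The same argument applies to $\mathcal F$, with one part for each $j\le n$ and one for each action at $s_\circ$. This gives $\dim_{\mathcal E}(\mathcal F,\alpha)\le2^n+n$.

Draw $\theta$ uniformly. Until the agent plays $\theta$ at $s_\circ$, every episode passes directly to $\bot$. The probability that it has played $\theta$ by episode $k$ is therefore at most $k2^{-n}$. The optimal return is one, so each of the first $\min\{K,2^{n-1}\}$ episodes has expected regret at least $1/2$. ∎
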